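# Incremental Flow with Congestion and One-Way Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incremental flow problem of Hartline and Sharp, capacities rise over $k$ levels, flow is never rerouted, and the goal is to carry a large fraction of the maximum flow at every level. We ask whether the integral problem becomes easy when capacities may be exceeded by a constant factor $\eta$, and show that it does not. In $n$-vertex networks, directed or with two-way undirected edges, the best fraction that can be guaranteed is $n^{-\Theta(1/\eta)}$. Exceeding this order in the exponent is NP-hard, even with unit capacities, $\eta+1$ levels, and a promise that a perfect solution exists.

We also settle the open cases of the fractional problem in which each undirected edge is used in only one direction. It is NP-hard with two levels and unit capacities. With unit capacities and any number of levels, the best polytime approximation lies between $\Omega(1/\log^2 n)$ and $O(1/\log n)$ unless P = NP. With general capacities, even a $2^{-n}$-approximation is NP-hard.

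**keywords** Incremental Flow, Congestion, Concurrent Flow, Graph Orientation, Hardness of Approximation

## 1 Introduction

Hartline and Sharp [10] asked what happens to a polytime problem when its solution must be built up over time. In their version of maximum flow, a network has capacities $c_1\le\dots\le c_k$, and a solution is a sequence of $s$-$t$ flows $f_1\le\dots\le f_k$. Its *ratio* is the smallest fraction of the maximum flow that it carries at any level. They showed that the integral problem has approximation threshold $1/n$ in directed networks. In undirected networks they ruled out factors above $1/2$ for two levels and $\omega(n^{-1/3})$ for three.

These bounds depend on obeying the capacities exactly. If capacities may be exceeded by a factor $\eta$, called the *congestion*, then up to $\eta$ levels can simply ignore each other. One might hope that constant congestion handles any number of levels. The analogy with multicommodity flow drawn in [10] supports this hope: in undirected graphs, constant congestion gives polylogarithmic approximations for edge-disjoint paths [6] and for integral concurrent flow [4].

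Our main result is that the analogy fails. For fixed $\eta$, a single level beyond the $\eta$ trivial ones makes it NP-hard to reach ratio $n^{-\gamma/\eta}$, where $\gamma>0$ is an absolute constant. This holds even if ratio 1 is attainable without congestion. For directed and two-way undirected networks, an online algorithm matches the bound up to the constant in the exponent. We also show, with no complexity assumption, that an inverse polylogarithmic ratio can require congestion $\Omega(\log n/(\log\log n)^2)$.

Thus one commodity in a growing undirected network behaves like many commodities in a directed one, where hardness $n^{\Omega(1/\eta)}$ was shown by Chuzhoy, Guruswami, Khanna and Talwar [5]. Two results come closest in undirected graphs. Chalermsook, Chuzhoy, Ene and Li [4] prove hardness $n^{1/2^{O(\eta)}}$ for a group version of concurrent flow. (Both [4] and [5] use assumptions stronger than P ≠ NP.) Shepherd and Vetta [14] prove polynomial hardness, without congestion, for maximizing the number of sources routed to a sink when each is confined to one of a chain of subgraphs. In our setting there is one source, only $\eta+1$ subgraphs, and new flow may follow any older route.

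The second part of the paper concerns fractional flow when each undirected edge must be committed to one direction. Hartline and Sharp proved this NP-hard for three levels with general capacities, leaving open both two levels and unit capacities. We close these cases and bound the approximability.

Figure 1 lists the results. We do not determine the constant in the exponent, nor close the gap between $\log n$ and $\log^2 n$.

| | ratio guaranteed in polytime | NP-hard to tell ratio 1 from |
|---|---|---|
| Integral, fixed congestion $\eta$ | $n^{-O(1/\eta)}$ (directed or bidirectional) | $n^{-\Omega(1/\eta)}$ (simple, $\eta+1$ levels) |
| Fractional, unidirectional, simple | $1/k^2$ and $\Omega(1/\log^2 n)$ | less than 1 (2 levels); $O(1/k)$ (fixed $k$); $O(1/\log n)$ |
| Fractional, unidirectional, general | | $2^{-n}$ (2 levels) |

Figure 1: Summary of results. Terms are defined in Section 2.

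## 2 Incremental Flow

### 2.1 Networks and Flows

A *network* has $n$ vertices, $m\le n^2$ edges, a source $s$, a sink $t$, and integer capacities $c_1\le\dots\le c_k$. It is *simple* if all capacities are 0 or 1. An edge *appears* at level $i$ if its capacity is zero before level $i$ and constant from then on. An undirected network is *bidirectional* if the two directions of an edge share its capacity. It is *unidirectional* if each edge may be used in only one direction over all levels.

Write $f_i^*$ for a maximum flow under $c_i$. The ratio of $f_1\le\dots\le f_k$ is the minimum of $|f_i|/|f_i^*|$ over levels with $|f_i^*|>0$.

Each difference $f_i-f_{i-1}$ decomposes into $s$-$t$ paths, $t$-$s$ paths and cycles, and discarding the last two kinds never hurts. We therefore treat an incremental flow as a collection of weighted $s$-$t$ paths, each *added* at some level. In an integral flow all weights are 1. Logarithms are base 2.

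### 2.2 Congestion

A flow has *congestion* $\eta$ if, for all $e$ and $i$, the paths added up to level $i$ put weight at most $\eta c_i(e)$ on $e$. An *$\alpha$-approximation with congestion $\eta$* is a polytime algorithm that returns an integral flow of congestion $\eta$ whose ratio is at least $\alpha$ times the best integral ratio at congestion 1.

Two standard replacements preserve maximum flows and attainable ratios. An undirected edge of capacity $u$ can be replaced by $u$ paths of two unit edges. A bidirectional unit edge $xy$ can be replaced by unit arcs $xa,ya,ab,bx,by$, with $a,b$ new. It therefore suffices to prove our integral lower bounds for bidirectional multigraphs. They also cover unidirectional networks, since that model is more restrictive and our perfect solutions never use an edge at two levels.

## 3 Integral Flows

To force congestion $k$, we must make all $k$ levels meet on one unit edge. Early levels cannot use late edges, but late levels can escape along early ones. We therefore make each level $w$ times wider than the last, and arrange the edges so that the escape routes have negligible capacity.

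### 3.1 Barriers

Fix integers $p\ge2$, $h\ge1$ and $\ell\ge ph$, and set
$$D=8^{12},\qquad B=4\ell,\qquad \Delta_0=D^{2B+5},\qquad w=D^{12\ell}.$$
Then $w=2^{O(\ell)}$ is a perfect square and $w\ge2^{B+6}\Delta_0$. For a vector $\beta$, let $|\beta|$ be the sum of its entries. Constants are added to vectors entrywise.

A *$k$-level gadget of scale $\sigma$* is an undirected capacitated multigraph $H$. Its edges have levels $0,\dots,k$, and it has terminals $s_i,t_i$ for each level. We require two things.

- The level 0 edges have unit capacity and form an $s_0$-$t_0$ path, the *spine*. Some pairwise vertex-disjoint spine edges are designated as *resources*.
- For $i\ge1$, the spine and the level $i$ edges can carry $\sigma w^i$ units from $s_i$ to $t_i$.

We write $|H|$ for the number of edges.

A *coloring* gives each resource a color in $\{1,\dots,k\}$. In our application, color $i$ will mean that level $i$ does not use the resource. Given a coloring, let $\mu_i(H)$ be the minimum $s_i$-$t_i$ cut among the edges of level at most $i$, after deleting the resources of color $i$.

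- $H$ is *$\beta$-blocking* if every coloring has a level $i$ with $\mu_i(H)\le2^{-\beta_i}\sigma w^i$.
- $H$ is *$\Lambda$-thin* if its resources can be ordered so that each resource $e$ has a vertex set $S_e$ with the following properties. It contains both ends of every earlier resource and no end of a later one, and the edges leaving it have total capacity at most $\Lambda\sigma w^k$.

A *$\beta$-barrier* is a $\beta$-blocking, 16-thin gadget of scale 1.

**Theorem 3.1** *For every $k\le p^h$, a $k$-level $(\ell,\dots,\ell)$-barrier with $2^{O(\ell kh)}$ edges and capacities at most $w^k$ can be built in time $2^{O(\ell kh)}$.*

The construction nests gadgets along a path, as in Chuzhoy and Naor [7]. It stays small by using expander walks [1] and a recursion in the style of Bentley and Saxe [3].

**Zigzag Gadgets** For $k=1$, take a spine of $2w-1$ edges whose odd-numbered edges are the resources. Join one end of each resource to $s_1$ and the other to $t_1$ by unit level 1 edges. Alternate the choice so that both ends of each remaining spine edge are joined to the same terminal. Deleting the resources separates $s_1$ from $t_1$, and there are fewer than $4w$ edges. Hence this is a $\beta$-barrier for every $\beta$.

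**Weaves** Let $\Omega$ be a collection of disjoint $k$-level gadgets of scale 1, called *leaves*. Each leaf $\omega$ has labels $v_i\in V_i$ for $1\le i\le k$, where $|V_i|\le P$. Assume each value of $v_i$ occurs with at most $\Delta$ values of $v_{i+1}$. Put $V_0=V_1$ and $v_0=v_1$, and order $\Omega$ and each $V_i$ arbitrarily.

For $0\le i\le k$ and $v\in V_i$, the *strand* $(i,v)$ lists the leaves with $v_i=v$, sorted lexicographically by the key
$$(v_{i+1},\dots,v_k,\ v_{i-1},\dots,v_0,\ \omega).$$
We join these leaves in series, from $t_i$ of each to $s_i$ of the next, beginning and ending at new vertices called *hubs*. The joining edges, called *links*, have level $i$ and capacity $w^i$. An empty strand is a single link. Strands of the same level may share hubs.

A *$j$-marking* declares each leaf *in*, *pivot* or *out*, so that every level $j$ strand consists of in-leaves, then at most one pivot, then out-leaves. A link is *safe* if it joins two in-leaves or two out-leaves.

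**Lemma 3.2** *Let $w\ge2\Delta$. Under any $j$-marking, the unsafe links of levels below $j$ have total capacity at most $8P\Delta w^{j-1}$. Those of levels at most $j$ have total capacity at most $8Pw^j$.*

*Proof.* Take a strand of level $i\le j$ and group its leaves by $(v_{i+1},\dots,v_j)$. There are $g\le\Delta^{j-i}$ groups, and each is contiguous.

Within a group $v_i,\dots,v_j$ are constant, so the group lies in one level $j$ strand. On the group, the keys of levels $i$ and $j$ both reduce to $(v_{j+1},\dots,v_k,v_{i-1},\dots,v_0,\omega)$. The two strands thus order the group identically, and at most two links inside it are unsafe.

The strand therefore has at most $2g+(g+1)\le4\Delta^{j-i}$ unsafe links. Level $i$ contributes capacity at most $4P\Delta^{j-i}w^i$, and both bounds follow by summing a geometric series. □

The next lemma widens barriers. A flow of small density may fill a few strands or spread thinly over many. We prepare for every case, pairing long expander walks with weak barriers and short walks with strong ones. This keeps the total cost from compounding in the recursion.

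**Lemma 3.3** *Let $P=w^a$ with $a\ge1$, and let $\beta\in\{1,\dots,B\}^k$. Suppose that for every integer vector $y$ with $1\le y_i\le\beta_i+2$ we have a $(\beta+3-y)$-barrier $H_y$. Then there is a $\beta$-blocking, 9-thin gadget $Q$ of scale $P$ with*
$$|Q|\le8^kP\sum_yD^{2|y|}|H_y|.$$

*Proof.* Let $X$ be the twelfth power of the Margulis–Gabber–Galil graph on $P$ vertices. It is $D$-regular, and its nontrivial eigenvalues are at most $D/4$ in absolute value [11, Section 8]. By the expander mixing lemma [11]:

(∗) If no $z$-step walk joins two vertex sets of $X$, the product of their densities is at most $16^{-z}$.

Create a leaf, a copy of $H_y$, for every $y$ and every sequence $v_1,\dots,v_k$ of vertices of $X$ in which a walk of $y_i+y_{i+1}$ steps leads from $v_i$ to $v_{i+1}$. Weave these leaves. The walks have at most $2B+4$ steps, so we may take $\Delta=\Delta_0$.

For $i\ge1$, all $P$ strands of level $i$ run from a hub $s_i$ to a hub $t_i$. The level 0 strands are placed end to end to form the spine. The resources are those of the leaves. This gives a gadget $Q$ of scale $P$. Each $y$ has at most $PD^{2|y|}$ leaves, and there are $(k+1)(|\Omega|+P)\le2(k+1)|\Omega|$ links, which proves the size bound.

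*Thinness.* Order the leaves by concatenating the level $k$ strands, and use each leaf's own order inside it. Given a resource $e$, mark its leaf pivot, earlier leaves in, and later leaves out. Take all vertices of the in-leaves together with the pivot's set $S_e$. By Lemma 3.2 the capacity leaving this set is at most $8Pw^k+16w^k\le9Pw^k$.

*Blocking.* Fix a coloring. Let $x_i(v)$ be the minimum of 1 and the values $\mu_i(\omega)/w^i$ over leaves $\omega$ of strand $(i,v)$. We build a level $i$ cut strand by strand. If $x_i(v)<1$, a minimizing leaf is the pivot, and we use its minimum cut. Otherwise all leaves of the strand are out, and we cut its first link. In-leaves go on the side of $s_i$. Lemma 3.2 gives
$$\mu_i(Q)\le w^i\sum_vx_i(v)+8P\Delta_0w^{i-1}.$$
Since $8\Delta_0/w\le2^{-\beta_i-1}$, we are done if some $x_i$ has average at most $2^{-\beta_i-1}$. Suppose none does.

Then for each $i$ there is $y_i\in\{1,\dots,\beta_i+2\}$ such that
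$$A_i=\{v:x_i(v)>2^{y_i-\beta_i-3}\}$$
has density at least $4^{-y_i}$. Otherwise the average of $x_i$ would be at most
$$2^{-\beta_i-2}+\sum_{z=1}^{\beta_i+2}2^{z-\beta_i-2}4^{-z}<2^{-\beta_i-1}.$$

Let $A_1'=A_1$. Let $A_{i+1}'$ consist of the vertices of $A_{i+1}$ reachable from $A_i'$ in $z=y_i+y_{i+1}$ steps. We claim that $A_i'$ has density at least $4^{-y_i}/2$. If this held for $i$ but not $i+1$, the densities of $A_i'$ and $A_{i+1}\setminus A_{i+1}'$ would have product exceeding $4^{-z}/4\ge16^{-z}$, contrary to (∗).

So $A_k'$ is nonempty, and some copy $\omega$ of $H_y$ has $v_i\in A_i$ for all $i$. Then $\mu_i(\omega)>2^{-(\beta_i+3-y_i)}w^i$ for all $i$, which contradicts the blocking property of $H_y$. □

**Lemma 3.4** *Let $A$ be an $a$-level $\beta'$-barrier. Let $Q$ be a $b$-level, $(\beta''+1)$-blocking, 9-thin gadget of scale $w^a$, with all $\beta''_i\le B$. Then there is an $(a+b)$-level $(\beta',\beta'')$-barrier $H$ with $|H|\le8^b|A||Q|$.*

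*Proof.* Replace each resource $e$ of $A$ by a copy $Q_e$ of $Q$. Attach the ends of its spine to the ends of $e$ by two new spine edges. Level $i\ge1$ of $Q_e$ becomes level $a+i$.

For each $1\le i\le b$, connect the copies in series, in the thin order of $A$, by level $a+i$ links of capacity $w^{a+i}$. The two free terminals become $s_{a+i}$ and $t_{a+i}$. The resources are those of the copies. The result $H$ has scale 1 and at most $|A|(|Q|+b+3)\le8^b|A||Q|$ edges.

For a vertex set $T$ of $Q_e$, let $S(e,T)$ consist of $T$, the set $S_e$ of $A$, and all copies before $Q_e$. The edges leaving $S(e,T)$ are of three kinds:

1. edges of $A$ and the two edges attaching $Q_e$, of total capacity at most $16w^a+2\le18w^a$;
2. links incident with $Q_e$, at most two per level;
3. edges of $Q_e$ leaving $T$.

*Thinness.* Order the resources by copy and then within the copy, and take $T$ from the thinness of $Q$. The three kinds total at most $18w^a+4w^{a+b}+9w^{a+b}\le16w^{a+b}$.

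*Blocking.* Suppose first that every $Q_e$ has a resource of color at most $a$, and give $e$ such a color. Up to level $a$, the gadget $H$ is $A$ with its resources subdivided. Hence $\mu_i(H)\le\mu_i(A)$ for all $i\le a$, and the blocking property of $A$ applies.

Otherwise some $Q_e$ has only colors above $a$. Then it has a level $i$ and a cut $T$ witnessing $\mu_i(Q_e)\le2^{-\beta_i''-1}w^{a+i}$. The set $S(e,T)$ separates $s_{a+i}$ from $t_{a+i}$ and cuts no link of level $a+i$. Therefore
$$\mu_{a+i}(H)\le18w^a+4w^{a+i-1}+2^{-\beta_i''-1}w^{a+i}\le2^{-\beta_i''}w^{a+i}.\qquad\square$$

*Proof of Theorem 3.1.* For $k\ge2$, write $k=a+b$, where $a$ is the largest power of $p$ below $k$. Repeating this defines a binary tree with left child $a$ and right child $b$.

A size of at most $p^j$ drops to at most $p^{j-1}$ after one left turn or $p-1$ right turns. So every root-leaf path has at most $h$ left turns and at most $ph$ right turns. Summing over the internal nodes gives $\sum a\le kh$ and $\sum b\le kph$. Let $\tau(k)$ be the largest number of right turns on a path in the tree for $k$.

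Put $K=2D^2$, $Z_1=4w$, and $Z_k=Z_aZ_b\,w^a(64K^4)^b$. We claim that whenever $1\le\beta_i\le B-3\tau(k)$ for all $i$, there is a $\beta$-barrier with at most $Z_kK^{|\beta|}$ edges.

The zigzag handles $k=1$. For $k\ge2$, split $\beta=(\beta',\beta'')$ into parts of lengths $a$ and $b$. Induction gives a $\beta'$-barrier $A$. Since $\tau(b)<\tau(k)$, it also gives the $(\beta''+4-y)$-barriers needed to apply Lemma 3.3 to $\beta''+1$. The resulting gadget satisfies
$$|Q|\le8^bw^aZ_bK^{|\beta''|+4b}\sum_y2^{-|y|}\le8^bw^aZ_bK^{|\beta''|+4b}.$$
Lemma 3.4 now proves the claim.

Finally, $\ell\le B-3ph$, so the claim applies to $(\ell,\dots,\ell)$. It gives size at most
$$(4w)^kw^{kh}(64K^4)^{kph}K^{\ell k}=2^{O(\ell kh)}.$$
Every step is explicit and takes time polynomial in this bound. □

### 3.2 Hardness

**Theorem 3.5** *There is an absolute constant $\gamma>0$ with the following property. For every fixed integer $\eta\ge1$, it is NP-hard to distinguish simple $(\eta+1)$-level networks in which*

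- *some integral flow of congestion 1 has ratio 1, from those in which*
- *every integral flow of congestion $\eta$ has ratio less than $n^{-\gamma/\eta}$.*

*This holds for directed, bidirectional and unidirectional networks.*

We reduce from 3-SAT, letting each level play one prover in Feige's $k$-prover system [8, Section 2]. We use that system in the following form.

**Proof System** Given $k\ge2$ and a formula with $N\ge2$ clauses, one can construct the following in time $N^{O(\log k)}$. Each prover has a set of questions, and each question has a nonempty set of legal answers. There is a set of *tests*. A test names one question for each prover and assigns a *value* to each legal answer to these questions. The number of tests, and the number of question-answer pairs of each prover, are at most $P=N^{O(\log k)}$. Moreover:

- If the formula is satisfiable, one answer can be fixed for each question so that in every test all $k$ values are equal.
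- If not, then however the answers are fixed, some test has $k$ pairwise distinct values.

The second statement is Lemma 2.3.1 of [8] with code length a large multiple of $\log k$. That choice makes the probability that some two provers agree less than 1.

**Test Gadgets** Let $k\le p^h$ and
$$\ell\ge C(ph+\log N\log k),\tag{1}$$
where $C$ is a large absolute constant. In particular $2^\ell\ge(2kP)^2$. For every test, and every tuple of legal answers with pairwise distinct values, create a leaf that is a copy of the barrier of Theorem 3.1. Its label $v_i$ is the question-answer pair of prover $i$.

**Linkage** Weave the leaves, with $\Delta=P$. Number the questions of prover $i$ as $1,\dots,n_i$ and create hubs $z_{i,0},\dots,z_{i,n_i}$. All strands for question $q$ run from $z_{i,q-1}$ to $z_{i,q}$. Add level $i$ edges $sz_{i,0}$ and $z_{i,n_i}t$ of capacity $w^i$. The level 0 strands get hubs of their own. Level 0 edges appear at level 1, and all other edges appear at their own level.

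Choosing one strand per question shows that $|f_i^*|\ge w^i$. The edges at $s$ show that $|f_i^*|\le w+\dots+w^i$. There are at most $P^{k+1}$ leaves. After the replacements of Section 2.2, the network is simple and has at most $2^{C\ell kh}$ vertices, provided $C$ is large enough.

**Lemma 3.6** *If the formula is satisfiable, some integral flow of congestion 1 has ratio 1. If it is not, every integral flow of congestion $k-1$ has ratio less than $2^{-\ell/2}$.*

[Satisfiable] At level $i$, add $w^i$ paths along the strands of the fixed answers, using only spines and level $i$ edges. No leaf is used by two levels, because fixed answers have equal values while the answers of a leaf have distinct ones. So the congestion is 1, and $|f_i|=w+\dots+w^i=|f_i^*|$.

[Unsatisfiable] At most $k-1$ paths use any resource. Color it with a level at which none of these paths was added. Call a leaf *$i$-blocked* if $\mu_i\le2^{-\ell}w^i$. Every leaf is blocked for some $i$.

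Suppose that for every $i$, each question of prover $i$ had an answer whose strand contains no $i$-blocked leaf. Fix these answers. Some test then has pairwise distinct values. The corresponding leaf lies on a chosen strand of every level, so it is blocked for no $i$, which is impossible.

Hence there are a level $i$ and a question $q$ such that every strand for $q$ contains an $i$-blocked leaf. Make one such leaf the pivot of each of these strands. Mark the strands of earlier questions in and those of later questions out.

Consider the cut formed by $s$, the hubs $z_{i,0},\dots,z_{i,q-1}$, the in-leaves, and the source sides of the pivots' minimum cuts. It cuts no level $i$ link. By Lemma 3.2, its capacity at level $i$, omitting resources of color $i$, is at most
$$P2^{-\ell}w^i+8P^2w^{i-1}+2w^{i-1},$$
where the last term counts edges at $s$.

The paths added at level $i$ avoid color $i$, and at most $2(k-1)w^{i-1}$ paths were added earlier. Thus
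$$\frac{|f_i|}{|f_i^*|}\le(k-1)\left(P2^{-\ell}+\frac{8P^2+4}{w}\right)<2kP2^{-\ell}\le2^{-\ell/2}.\qquad\square$$

To prove Theorem 3.5, take $p=k=\eta+1$, $h=1$, and the least $\ell$ satisfying (1). For fixed $\eta$ we have $\ell=O(\log N)$, so the reduction is polynomial. Since $n\le2^{2C\ell\eta}$, we have $2^{-\ell/2}\le n^{-1/(4C\eta)}$. □

### 3.3 Inapproximability with Growing Congestion

The same construction applies when $\eta$ is a polytime computable function of $n$. ETH is the hypothesis that 3-SAT on $N$ clauses requires time $2^{\Omega(N)}$ [12].

**Theorem 3.7** *The following hold for integral flows in simple networks of all three kinds, for large $n$.*

1. *For each $0<\epsilon<1$ there is $\gamma_\epsilon>0$ such that, if $\eta\le(\log n)^{1-\epsilon}$, some network has no flow of congestion $\eta$ and ratio $n^{-\gamma_\epsilon/\eta}$. There is also no $n^{-\gamma_\epsilon/\eta}$-approximation with congestion $\eta$, unless NP has quasi-polynomial time algorithms.*
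2. *For each fixed $A>0$, some network requires congestion $\Omega(\log n/(\log\log n)^2)$ to reach ratio $(\log n)^{-A}$.*
3. *Under ETH, for some $\delta>0$, there is no $2^{-(\log\log n)^2}$-approximation with congestion $\delta\log n/(\log\log n)^3$.*

*Proof.* Apply Lemma 3.6 with $k=\eta+1$ and $\ell=\lfloor\log n/(Ckh)\rfloor$, and pad the network with isolated vertices. We need only check (1). For the existence statements, use a fixed unsatisfiable formula.

For part 1, take $h=\lceil2/\epsilon\rceil$ and $p=\lceil k^{1/h}\rceil$. Then $\ell=\Omega_\epsilon((\log n)/\eta)=\Omega_\epsilon((\log n)^\epsilon)$, while $ph=O_\epsilon((\log n)^{\epsilon/2})$. So (1) holds whenever $\log N\le(\log n)^{\epsilon/2}$, which allows $n$ to be quasi-polynomial in $N$.

For parts 2 and 3, take $p=2$ and $h=\lceil\log k\rceil=O(\log\log n)$. If $\eta\le\delta\log n/(\log\log n)^2$, then $\ell=\Omega(\delta^{-1}\log\log n)$. For small $\delta$ and fixed $N$, this satisfies (1) and exceeds $2A\log\log n$.

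If $\eta\le\delta\log n/(\log\log n)^3$, then $\ell=\Omega(\delta^{-1}(\log\log n)^2)$. For small $\delta$, this exceeds $2(\log\log n)^2$ and satisfies (1) with $n=2^{\lceil\sqrt N\rceil}$. The approximation would then decide 3-SAT in time $2^{O(\sqrt N)}$. □

### 3.4 Approximation Algorithms

The greedy algorithm of [10] adds as many paths as possible at each level. If no path has more than $L$ edges, the earlier paths reduce any cut by at most $L|f_{i-1}|$, so $|f_i^*|\le L|f_i|$. Greedy thus has ratio at least $1/\min(n,m)$ in directed and bidirectional networks.

With congestion we can do better, using a deterministic form of randomized rounding [13] driven by exponential weights [2].

**Theorem 3.8** *For directed or bidirectional networks with integer capacities and $\eta\ge3$, an integral flow of congestion $\eta$ and ratio $\Omega(m^{-2/(\eta-2)}/\log m)$ can be found in polynomial time. The algorithm needs $m$ but no future capacities.*

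*Proof.* Let $\theta=\lceil(3m)^{2/(\eta-2)}\rceil$, $L=\lceil\log8m\rceil$ and $\rho=2\theta L$. We obtain ratio $1/(4\rho)$. If $\rho>m$, greedy suffices, so assume $\rho\le m$.

Write $\lambda_i=|f_i^*|$. Add one path as soon as $\lambda_i\ge1$. Call level $i$ *active* if $\lambda_i\ge\rho$ and $\lambda_i$ is at least twice its value at the previous active level, if there is one. Divide the active levels into *epochs* of $L$. At the start of each epoch, set $y(e)=1$ on every edge.

At an active level, decompose a maximum flow into at most $m$ weighted paths. Cut these into *packets* of $u_i=\max(1,\lfloor\lambda_i/(2m)\rfloor)$ units, discarding remainders. At least half the flow survives, and the number $M$ of packets lies between $\rho$ and $4m$.

A packet costs $\sum y(e)u_i/c_i(e)$, summed over its edges. Add the $\lceil M/\rho\rceil$ cheapest packets. If they put $g_i(e)>0$ units on $e$, multiply $y(e)$ by $1+\theta g_i(e)/c_i(e)$.

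*Ratio.* An active level adds at least $\lambda_i/(2\rho)$ units. Any level with $\lambda_i\ge\rho$ has less than twice the maximum flow of the latest active level. The first path serves all other levels. So the ratio is at least $1/(4\rho)$.

*Congestion.* All packets together cost at most $\Phi=\sum_e y(e)$, so the chosen ones cost at most $2\Phi/\rho$. Each active level therefore multiplies $\Phi$ by at most $1+1/L$, and $\Phi<3m$ throughout. Since $1+\theta x\ge\theta^x$ on $[0,1]$, every edge has
$$\sum_i g_i(e)/c_i(e)\le\log_\theta3m\le(\eta-2)/2$$
within each epoch.

Now let $j$ be an active level that uses $e$, so that $c_j(e)\ge u_j\ge\lambda_j/(4m)$. The last $L$ active levels up to $j$ meet at most two epochs, and so put at most $(\eta-2)c_j(e)$ on $e$. All earlier active levels together carry at most $2^{1-L}\lambda_j\le c_j(e)$. The first path adds at most $1\le c_j(e)$. □

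Together with greedy, this gives ratio $n^{-O(1/\eta)}$ for all $\eta\le\log n/\log\log n$. So in directed and bidirectional networks, Theorem 3.5 and part 1 of Theorem 3.7 are tight up to the constant in the exponent.

## 4 Fractional Flows

The directed and bidirectional fractional problems are linear programs [10]. This section treats the remaining case: all flows are fractional and unidirectional, with congestion 1.

### 4.1 Hardness

**Theorem 4.1** *In two-level simple networks, it is NP-hard to decide whether ratio 1 is attainable. In two-level networks with general capacities, it is NP-hard to distinguish ratio 1 from ratio less than $2^{-n}$.*

We reduce from 3-SAT using the forbidden pairs idea of [9].

**Diamond Gadgets** For each pair of opposite literal occurrences, create two *corners* $x,y$ joined by two three-edge paths, called *sides*. One side belongs to each occurrence. The middle edge of a side is its *gate*, and the direction from $x$ to $y$ is *forward*. *Bridges* join $s$, the diamonds and $t$ in series. All these edges appear at level 1.

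**Clause Network** For $q$ clauses, create vertices $z_0,\dots,z_q$ and edges $sz_0$ and $z_qt$. For each occurrence in clause $j$, create a path from $z_{j-1}$ to $z_j$. It passes backward through all gates of that occurrence and otherwise uses new edges and vertices. The new edges appear at level 2. Together with the gates they form the *clause network*.

*Proof.* With unit capacities, $|f_1^*|=1$ and $|f_2^*|=2$. Indeed, a level 1 path and a path of the clause network cancel on any gate they share.

Given a satisfying assignment, route level 1 through the false side of each diamond. Route level 2 through a true occurrence of each clause. The paths are edge-disjoint, so the ratio is 1.

Now let the formula be unsatisfiable, and take a flow with $|f_1|>0$. Call a gate *closed* if it carries level 1 flow, which directs it forward. Every diamond has a closed gate, so the occurrences without closed gates can be made true simultaneously. Hence some clause has a closed gate on each of its paths. It follows that every path of the flow uses an edge outside the clause network.

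Suppose the ratio is 1. Then level 1 saturates the bridges, so a path added at level 2 must pass through a corner from one side of a diamond to the other. Both sides must have spare capacity, so both carry level 1 flow. But then both are directed forward, and no such passage exists. This proves the first claim.

For the second, give the clause network capacity $U=n^22^n$ at level 2, so that $|f_2^*|=U+1$. A satisfying assignment still gives ratio 1. Otherwise, if $|f_1|>0$, every path uses a unit edge, so $|f_2|\le n^2$. □

### 4.2 Inapproximability

**Theorem 4.2** *In simple networks with a fixed number $k>63$ of levels, it is NP-hard to distinguish ratio 1 from ratio at most $62/(k-1)$. With $k$ unrestricted, it is NP-hard to distinguish ratio 1 from ratio $O(1/\log n)$.*

Take a 3-SAT formula, and let $N$ be the number of variables plus the number of literal occurrences. Put $d_j=2^jN$ and $T=8d_k$.

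**Comb Gadgets** A *comb* has a level 1 path, its spine, divided into $T$ *periods*. Each period consists of vertices $y_2,x_2,y_3,x_3,\dots,y_k,x_k$, in forward order. The spine edges between periods are *tolls*.

For each $2\le j\le k$, group the periods into consecutive blocks of $d_j$ and create hubs $z_{j,0},\dots,z_{j,T/d_j}$. In every period of block $b$, add level $j$ edges $z_{j,b-1}x_j$ and $y_jz_{j,b}$.

Level $j$ can send $d_j$ units from its first hub to its last, using the spine only backward from $x_j$ to $y_j$. These flows are edge-disjoint for different $j$. If the spine is directed forward, however, all levels compete for the tolls.

**Lemma 4.3** *If the spine is directed forward, any path in the comb from a first hub to a last hub that uses edges of level at most $i$ contains at least $T/(10d_i)$ tolls.*

*Proof.* Give the vertices of the $u$th period *position* $u$, and give $z_{j,b}$ position $bd_j$. Say that $x_j$, $y_j$ and $z_{j,b}$ have *index* $j$. Along a subpath without tolls, the index never decreases.

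Consider the part of such a subpath with index $j$. If $j>i$, its position is constant. If $j\le i$, assign *phase* $b$ to $z_{j,b}$ and to its neighbors. Hub edges preserve the phase, and the step from $y_j$ to $x_j$ lowers it. A vertex of phase $b$ has position within $d_j$ of $bd_j$, so this part gains at most $2d_j$ in position.

The whole subpath therefore gains at most $4d_i$. A path with $\tau$ tolls satisfies $T\le\tau+4d_i(\tau+1)$. Since $T\ge8d_i$, this gives $\tau\ge T/(10d_i)$. □

**Linkage** Create one comb for each literal occurrence. For each variable, build two parallel sides, one per literal. A side passes forward through the spines of all occurrences of its literal. Place the variables in series, beginning with a single edge from $s$ and ending at $t$. This takes at most $3N$ further level 1 edges, called *connectors*.

For $q$ clauses, create vertices $Z_0,\dots,Z_{q-1}$ and put $Z_q=t$. In each comb of clause $c$, identify all first hubs with $Z_{c-1}$ and all last hubs with $Z_c$. At each level $j\ge2$, add $d_j$ two-edge paths from $s$ to $Z_0$. Then $d_j\le|f_j^*|\le1+d_2+\dots+d_j$ for $j\ge2$.

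*Proof of Theorem 4.2.* Given a satisfying assignment, route level 1 through the false sides. Route all later levels through one true comb per clause. This has ratio 1.

Now let the formula be unsatisfiable, and take a flow of ratio $r>0$. Any level 1 path directs one side of each variable forward. Setting those literals false shows that some clause has all its spines directed forward.

Paths that use connectors carry at most $3N$ in total. Every other path crosses a comb of this clause. Let $g_i$ be the weight of such paths added at level $i$. The clause has fewer than $3T$ tolls, so Lemma 4.3 gives $\sum_ig_i/d_i\le30$.

For $j\ge2$ we have $rd_j\le3N+\sum_{i\le j}g_i$. Dividing by $d_j$ and summing over $j$ yields
$$(k-1)r\le\tfrac32+2\sum_ig_i/d_i<62.$$
The network has $O(k2^kN^2)$ vertices. Taking $k=\lceil\log N\rceil$ gives the second claim. □

### 4.3 Approximation Algorithms

In a simple network, earlier flow cannot direct almost all of a cut backward, because it must cross the cut forward at least as often.

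**Theorem 4.4** *In simple networks, a unidirectional fractional flow of ratio $\max\{1/k^2,\ \Omega(1/\log^2n)\}$ can be found in polynomial time.*

*Proof.* At level $i$, let $g_i$ be an integral maximum flow under the full capacities $c_i$ that respects all directions fixed so far. Choose it to use no edge in both directions, and fix the direction of each edge it uses.

Consider an $s$-$t$ cut just before this step. Suppose it has $a$ edges directed forward, $b$ directed backward, and $u$ not yet directed. The flow $g_1+\dots+g_{i-1}$ carries between 1 and $i-1$ units on every directed edge, and its net flow across the cut is nonnegative. Hence $b\le(i-1)a$, and
$$|f_i^*|\le a+b+u\le i(a+u).$$
By the max-flow min-cut theorem, $|g_i|\ge|f_i^*|/i$. The flows $f_i=(g_1+\dots+g_i)/k$ are therefore feasible and have ratio at least $1/k^2$.

For the second bound, run the algorithm only on the first level with positive maximum flow, and on each level whose maximum flow has doubled since the last level used. There are at most $1+\log n$ such levels, and skipping the others costs a factor of 2. □

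## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, 1987.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *Proceedings of the 34th IEEE Symposium on Foundations of Computer Science*, 1993.

[3] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[4] P. Chalermsook, J. Chuzhoy, A. Ene, and S. Li. Approximation algorithms and hardness of integral concurrent flow. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, pages 689–708, 2012.

[5] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, 2007.

[6] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Journal of the ACM*, 63(5), 2016.

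[7] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53(5), 2006.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

[10] J. Hartline and A. Sharp. Incremental flow. Manuscript, Cornell University, March 2005.

[11] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[13] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

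[14] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.
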